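# Redraw One Candidate: Causal Effects via Rematch Replay under a Deterministic Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generative systems draw several candidate treatments and let a selector show one of them. When the selector is deterministic, existing replay bounds on the conditional treatment-averaged causal effect (C-TACE) equal $[-1,1]$. We ask what can be learned from a *rematch*, a replay that keeps one candidate and redraws its rivals. With independently generated candidates, rematches point-identify C-TACE for every selector, although redrawing no candidate or every candidate can leave it completely unidentified. For a general generator, we give a necessary and sufficient condition for identification. For any generator of distinct candidates, we determine the minimax error over all selectors up to constants. For pairs, this order is attained with at most four calls per unit on average. Independent generation is optimal: its minimax error, scaled by the target probability, is $(1/2+o(1))\sqrt{\log n/n}$, and no generator of distinct pairs has a smaller constant. Negatively correlated candidates can cost a polynomial factor.

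## 1 Introduction

In applications of generative AI, a user's treatment is often produced in two steps. A model writes two responses, and a reward model chooses which one to show. A practitioner may then ask: among users whose response was longer than the discarded one, what was the effect of showing it? This is the conditional treatment-averaged causal effect (C-TACE) of Athey et al. (2026), who identify it when either candidate has a positive chance of being selected.

Anonymous (2026) removes that requirement. In their model, a service reruns the selector on the saved pair and returns the selected feature. If a unit's assignment is deterministic, replay reveals neither its counterfactual outcome nor whether it belongs to the target population. They bound both quantities jointly. However, a selector that takes the highest reward is deterministic for *every* unit, and their procedure then reports $[-1,1]$.

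This analysis holds the pair fixed, even when the pair itself was random. A candidate that always loses to its saved rival might beat another. We therefore ask **how much a selector can hide when replay may redraw one of the candidates.**

The answer rests on a constraint that every selector obeys: when all candidates lie in a set, it must show a member of that set. The generator thus forces some overlap, and we determine how much. The selector may be unknown, deterministic and intransitive. The contributions are as follows.

- **Identification.** Rematches identify C-TACE for every selector exactly when each set of positive probability can contain all the candidates at once. Independent generation always satisfies this condition (Theorem 2).
- **Estimation.** One functional of the generator characterizes the minimax error. With $K$ candidates, an estimator using at most $K+2$ expected calls per unit attains its order (Theorem 4).
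- **Generator design.** Independent generation is optimal among generators of distinct candidates. We find the exact constant for pairs and the rate $n^{-1/K}$ for $K\ge3$ (Theorem 5). We also find the exact order for negatively correlated Gaussian pairs (Proposition 7).

The constraint on selectors is familiar from tournaments and auctions (Landau, 1953; Border, 1991). Slow estimation from the maximum of independent draws is also known (Menzel & Morganti, 2013; Armstrong, 2013). Our results allow arbitrary selectors, dependent candidates and hidden target membership. Appendix A gives a fuller comparison.

Section 2 sets up the model. Section 3 treats identification, Section 4 estimation, and Section 5 the choice of generator. Section 6 works through an example. Proofs are in Appendices B–E.

## 2 Causal Framework and Data Mechanism

### 2.1 Basic setting and scientific question

There are $n$ iid units, and we suppress the index $i$ when possible. Given a unit's input $X$, a *generator* draws $K\ge2$ candidates $A(1),\dots,A(K)$ from a standard Borel space $\mathcal A$. We regard the input as part of each treatment, so a function of a treatment may depend on $X$.

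The joint law $\Gamma$ of the candidates is exchangeable, with marginal $g$. Generation is *independent* if the candidates are iid given $X$. Candidates are *distinct* if they are pairwise different almost surely.

A *selector* uses the candidates, and possibly a random seed, to choose a slot $W$. It is otherwise unrestricted. Let $W^N$ be a uniformly chosen other slot, which for $K=2$ is the remaining one. The realized and non-realized treatments are $A=A(W)$ and $A^N=A(W^N)$.

For a feature map $f:\mathcal A\to\mathbb R$, put $V=f(A)$, $V^N=f(A^N)$ and $Z=\mathbf 1(V>V^N)$. Potential outcomes $Y(a)$ lie in $[0,1]$, with $Y=Y(A)$ and $Y^N=Y(A^N)$. The estimand is

$$\tau=\mathbb E(Y-Y^N\mid Z=1),\qquad p=\mathbb P(Z=1)>0. \tag{1}$$

**Assumption 1** (Unconfounded generation and selection)**.** There is a function $\mu$ such that, for every $j$,
$$\mathbb E\{Y(A(j))\mid A(1),\dots,A(K),W,W^N\}=\mu(A(j)).$$

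This holds by design when $X$ contains all inputs of the algorithm and its seeds are independent of the user. It is stronger than within-pair unconfoundedness because it also covers the generator. The analyst need not observe $X$.

**Scientific question.** For which generators can $\tau$ be learned whatever the selector does, and at what rate?

### 2.2 Candidate generation and rematch replay

A *fixed-pair replay* reruns the selector on the saved candidates. An *end-to-end replay* reruns both steps on the saved input. Each returns the selected feature. A rematch lies between them.

**Assumption 2** (Rematch replay)**.** The analyst may request a rematch of a unit's realized or non-realized treatment $a$, without seeing it. The service puts $a$ in a uniformly random slot, draws the other candidates from their conditional law under $\Gamma$, and runs the selector. It returns the selected feature and whether the slot of $a$ was selected. All calls use fresh independent randomness.

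Under independent generation, the rivals are simply new draws on the saved input. The analyst observes $(Y,V)$ and the replies. A rematch produces no outcome and never reports the feature of a losing candidate.

## 3 Identification under Structural Non-overlap

### 3.1 Keeping or redrawing both candidates

Independent generation does not suffice when only the first two kinds of replay are available.

**Proposition 1** (Limits of fixed-pair and end-to-end replay)**.** *There is a family of models with independent pairs and a deterministic selector in which $\tau$ takes every value in $[-1,1]$, while the joint law of $(Y,V)$ and unlimited fixed-pair and end-to-end replays stays the same.*

### 3.2 Identification from rematches

Let $s(a)$ be the probability that $a$ wins a rematch. Let $\ell(a)$ be the probability that its rematch returns a feature larger than $f(a)$. Summing over slots gives, for $\psi\ge0$,

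$$
\begin{aligned}
\mathbb E\psi(A)&=K\int s\psi\,dg,\\
\mathbb E\psi(A^N)&=\frac K{K-1}\int(1-s)\psi\,dg,\\
\mathbb E\{Z\psi(A^N)\}&=\frac K{K-1}\int\ell\psi\,dg.
\end{aligned}\tag{2}
$$

The first and third lines show that the weight $\ell/\{(K-1)s\}$ converts realized outcomes into counterfactual outcomes wherever $s>0$. Since the realized treatment is one of the candidates,

$$K\int s\psi\,dg\ \ge\ \mathbb E\min_j\psi(A(j)). \tag{3}$$

The right side does not involve the selector. Define

$$\iota(y)=\sup\big\{g(S):\ \mathbb P(A(1),\dots,A(K)\in S)\le y\big\}. \tag{4}$$

We call $S$ *avoidable* if the probability in (4) is zero. Thus $\iota(0)$ is the supremum of the mass that a selector can keep from ever being shown. If pairs are edges of a graph, the avoidable sets are its independent sets.

Put $B=\mathbf 1\{s(A^N)=0\}$ and

$$d=\mathbb E\{(1-B)Z\},\qquad \nu=\mathbb E\{(1-B)ZY\}-\frac1{K-1}\mathbb E\Big\{Y\frac{\ell(A)}{s(A)}\Big\}.$$

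**Theorem 2** (Identification by rematch)**.** *Suppose Assumptions 1–2 hold and rematches are unlimited.*

*(a) The functions*
$$F_-(t)=\nu-td+\mathbb E[B\min\{0,Y-1-t\}],\qquad F_+(t)=\nu-td+\mathbb E[B\max\{0,Y-t\}]$$
*are identified, and $F_-(\tau)\le0\le F_+(\tau)$. Moreover, $\mathbb EB\le K\iota(0)/(K-1)$.*

*(b) C-TACE is identified for every selector, feature and outcome law if and only if $\iota(0)=0$. In that case $\tau=\nu/d$.*

*(c) Under independent generation, $\iota(y)\le y^{1/K}$. Hence C-TACE is always identified.*

Part (a) uses the bounding functions of Anonymous (2026) with a new unresolved population. A unit is now unresolved only if its non-realized treatment loses almost surely against fresh rivals. By part (c), such units have probability zero under independent generation, even if every fixed-pair propensity is zero or one.

For independent pairs, the service need not even store the non-realized treatment. Appendix B shows that $\tau$ remains identified from rematches of the realized treatment and of the winner of an end-to-end replay.

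## 4 Rematch-Aware Estimation

### 4.1 Observable scores when selection probabilities are unlogged

We replace $s$ and $\ell$ by waiting times, following the idea of inverse sampling (Haldane, 1945; Athey et al., 2026).

**Algorithm 1** Rematch estimation of C-TACE

1. **Input:** records $(Y_i,V_i)$, a cap $m\in\{1,2,\dots,\infty\}$, and a number of runs $R\ge1$.
2. For each unit, perform $R$ independent runs of the following two stages.
   - **Stage 1: Realized treatment.** Rematch $A$ until it wins or $m$ calls have been made. Let $H$ be the number of returned features exceeding $V$, divided by $K-1$.
   - **Stage 2: Non-realized treatment.** Rematch $A^N$ once. If it wins and its feature is below $V$, continue until it wins again or $m$ further calls have been made. Let $D$ count these further calls. Otherwise set $D=0$.
3. Average over the runs to obtain $\bar H_i,\bar D_i$. Put $T_i=(Y_i-\tfrac12)(\bar D_i-\bar H_i)$.
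4. **Output:** $\hat\tau=\sum_iT_i/\sum_i\bar D_i$, clipped to $[-1,1]$. Use $\hat\tau=0$ if the denominator vanishes.

**Proposition 3** (Rematch identities)**.** *Let $r_m(a)=1-\{1-s(a)\}^m$, with $r_\infty=\mathbf 1(s>0)$. Then*

$$\mathbb ED=\mathbb EH=\mathbb E\{Zr_m(A^N)\},\qquad \mathbb ET=\mathbb E\{Zr_m(A^N)(Y-Y^N)\}. \tag{5}$$

*For every generator, selector and cap, one run uses at most $K+2$ calls in expectation.*

The cap therefore omits target mass $u_m=\mathbb E[Z\{1-r_m(A^N)\}]$.

### 4.2 Minimax error for a given generator

A rare target population makes estimation harder, so we scale the error by $p$. Define

$$\mathcal R_n(\Gamma)=\inf_{\tilde\tau}\ \sup\ p\,\|\tilde\tau-\tau\|_2 .$$

Here $\|\cdot\|_2$ is the root mean square. The infimum is over procedures with any number of rematches. The supremum is over selectors, features and outcome laws satisfying Assumption 1 with $p>0$. This risk is governed by

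$$\omega_n(\Gamma)=\sup\Big\{\int\varphi\,dg:\ 0\le\varphi\le1,\quad n\,\mathbb E\min_j\varphi(A(j))^2\le1\Big\}. \tag{6}$$

To interpret (6), change the mean outcome by a multiple of $\varphi$ and let the selector show the least affected candidate. The constraint says that $n$ outcomes can barely detect the change.

**Theorem 4** (Minimax error)**.** *If the candidates are distinct, then for every $n$,*

$$\frac{\omega_n(\Gamma)}{65}\ \le\ \mathcal R_n(\Gamma)\ \le\ 17\sqrt K\,\omega_n(\Gamma).$$

*The lower bound holds even if the analyst knows the generator and selector and observes all candidates. Whether or not candidates are distinct, Algorithm 1 with $R=1$ satisfies the following.*

*(a) For any $\omega\ge\omega_n(\Gamma)$, the cap $m=\lceil Kn\omega\rceil$ gives $p\|\hat\tau-\tau\|_2\le17\sqrt K\,\omega$.*

*(b) The choice $m=\infty$ gives $p\,\mathbb E|\hat\tau-\tau|\le23\sqrt K\,\omega_n(\Gamma)$.*

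For pairs, four expected calls per unit thus give the same worst-case order as complete knowledge of the algorithm. Part (b) requires no tuning. In examples, we evaluate (6) through

$$\iota(1/n)\ \le\ \omega_n(\Gamma)\ \le\ \int_0^1\iota\Big(\frac1{nt^2}\Big)\,dt. \tag{7}$$

## 5 Improve Efficiency through Candidate Generation

### 5.1 Independent candidates

A platform may be able to choose its generator while the selector continues to change. We next find the best choice against the worst selector.

**Theorem 5** (Independent generation is optimal)**.**

*(a) Let $K=2$. Every generator of distinct candidates satisfies*
$$\liminf_{n\to\infty}\sqrt{\frac n{\log n}}\ \mathcal R_n(\Gamma)\ge\frac12 .$$
*Under independent generation, Algorithm 1 with $m=\lceil\sqrt n\rceil$ and any $R=R_n\to\infty$ satisfies*
$$p\,\|\hat\tau-\tau\|_2\le\Big(\frac12+o(1)\Big)\sqrt{\frac{\log n}n},$$
*uniformly over independent generators, selectors, features and outcomes. With $R=1$ it attains the same order.*

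*(b) Let $K\ge3$. Every generator of distinct candidates satisfies $\mathcal R_n(\Gamma)\ge(n^{-1/K}-n^{-1})/13$. Under independent generation, $\mathcal R_n(\Gamma)\le51\sqrt K\,n^{-1/K}$.*

In particular, no generator of distinct candidates gives a root-$n$ rate uniformly over selectors.

The upper bound in part (a) follows from a limit on losing streaks. With independent pairs, a fresh candidate loses $k$ consecutive rematches with probability

$$\int(1-s)^k\,dg\le\frac1{k+1}, \tag{8}$$

whatever the selector. It follows that $u_m\le2/(m+2)$. Since this bound is known, inference needs no assumption on propensity tails.

**Corollary 6** (Finite-sample coverage)**.** *Consider independent pairs and a finite cap $m$. Put $\lambda=\log(2/\alpha)$, $v=1+\log m$ and $\sigma=\frac12\sqrt{2v+4v/R}+\frac32\sqrt{1+4v/R}$. For every $n$ and every selector, the interval*

$$C_n=\Big\{t\in[-1,1]:\ \Big|\frac1n\sum_i(T_i-t\bar D_i)\Big|\le\frac4{m+2}+\sigma\sqrt{\frac{2\lambda}n}+\frac{8m\lambda}{3n}\Big\}$$

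*contains $\tau$ with probability at least $1-\alpha$. For fixed $\alpha$ and $m=\lceil\sqrt n\rceil$, its width is $O(\sqrt{\log n/n})/\hat p$, where $\hat p=n^{-1}\sum_i\bar D_i$.*

### 5.2 Diversified candidates

Making candidates dissimilar gives the selector more room to hide. If a pair is sampled uniformly without replacement from $L$ items, any one item is avoidable and identification fails for some selector. A pair determined by the input is the case $L=2$.

A milder form of diversity preserves identification but slows estimation. Identify a treatment with its input and a standard Gaussian noise vector, as in an invertible generative model.

**Proposition 7** (Negatively correlated noise)**.** *Let $K=2$ and $A(j)=(X,\xi(j))$. Suppose the noise vectors are jointly Gaussian, independent of $X$, and have cross-covariance $-\rho I$ with $0<\rho<1$. Then, for $n\ge2$,*

$$\mathcal R_n(\Gamma)\asymp n^{-(1-\rho)/2}(\log n)^{-\rho/2},$$

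*with constants depending only on $\rho$.*

At $\rho=1$, a half-space through the origin is avoidable, so identification again fails.

## 6 Worked Example

Let the two features be independent and uniform on $[0,1]$, and let a treatment with feature $x$ have mean outcome $x$. The selector shows the feature closer to $1/2$, so every fixed-pair assignment is deterministic.

Here $s(x)=2\min(x,1-x)$ and $\ell(x)=(1-2x)_+$. A unit is in the target exactly when $V^N<1/2$, and its mean contrast given $V^N$ is $1/2-V^N$. Hence $p=1/2$ and $\tau=1/3$. Equations (2) and (5) give

$$\mathbb ED=\frac m{2(m+2)},\qquad \mathbb ET=\frac m{6(m+3)}.$$

The omitted target mass is at most $\bar u=2/(m+2)$, and its contrasts lie in $[-1,1]$. Thus $\tau$ lies between $(\mathbb ET\pm\bar u)/(\mathbb ED+\bar u)$.

Table 1: Population bounds, calculated in closed form and rounded outward. The first two rows are the replay and pair-catalog bounds of Anonymous (2026), which do not use the generator.

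| Information | Mean calls per unit | Bound on $\tau=1/3$ |
|---|---|---|
| Fixed-pair replay | any number | $[-1,\ 1]$ |
| Non-realized feature logged | none | $[-0.5,\ 0.5]$ |
| Rematch, $m=20$ | 3.36 | $[0.099,\ 0.433]$ |
| Rematch, $m=100$ | 3.47 | $[0.278,\ 0.356]$ |
| Rematch, $m=\infty$ | 3.50 | $\{1/3\}$ |

## 7 Discussion

Once replay can redraw a candidate, the generator determines how much a selector can hide. Avoidable sets determine identification, and $\omega_n$ determines the minimax error. Independent generation removes structural non-overlap for every selector and is optimal in the sense of Theorem 5.

These conclusions require unconfounded generation and a service that can rerun it. When the pair is fixed in advance or chosen using unsaved information, the bounds of Anonymous (2026) remain the appropriate tool. Our rates are worst-case, so a particular selector may allow faster estimation. We have not evaluated the method on data, and we do not claim that the bound in Theorem 2(a) is sharp when $\iota(0)>0$.

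## A Related Work

**Replay and non-overlap.** Athey et al. (2026) introduce C-TACE and estimate inverse propensities by replaying until the realized feature recurs. Susmann et al. (2026) and Lee & Weidner (2026) bound average effects when overlap fails. Anonymous (2026) is the closest work. We take from it the model of a concealed non-realized feature and the bounding functions in Theorem 2(a). Its sharpness result concerns fixed-pair replay and is consistent with ours.

**Learning from winners.** For indicator functions and independent candidates, Equation (3) is the necessary part of the conditions of Landau (1953) and Border (1991). Menzel & Morganti (2013) and Armstrong (2013) obtain slower-than-root-$n$ rates from auction order statistics. Cherapanamjeri et al. (2022) treat asymmetric independent bidders, and Blum et al. (2015) let the analyst insert a bid. The reason for slow rates, that all draws rarely fall in the lower tail, comes from this literature. Those models use a known ordering. Theorem 4 covers every selection rule and every exchangeable law of distinct candidates, and Theorem 5 optimizes over that law.

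**Off-policy evaluation.** Schweisthal et al. (2026) evaluate best-of-$N$ policies with sample-only access to the generator. Our selector need not rank by a score, and our target depends on a concealed comparison. The functional (6) is a modulus of continuity in the sense of Donoho & Liu (1991). Ma et al. (2021) and Mou et al. (2023) give related characterizations for a given logging policy. Here the logging policy is unknown and is constrained only by the generator.

## B Proofs of Identification

**Proof of Proposition 1.** Let $X\sim\mathrm{Bernoulli}(\eta)$. Independently of $X$, each candidate receives a class $c\in\{0,1\}$ with $\mathbb P(c=0)=q=1/\sqrt2$, and a feature with distribution function $G_c$ on $[0,1]$. The selector prefers class one. Within a class, it prefers the smaller feature. For the winner,

$$
\begin{aligned}
\mathbb P(c=0,V\le x)&=q^2[1-\{1-G_0(x)\}^2],\\
\mathbb P(c=1,V\le x)&=(1-q)^2[1-\{1-G_1(x)\}^2]+2q(1-q)G_1(x).
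\end{aligned}
$$

Each right side, viewed as a function of $G_c(x)$, is an increasing homeomorphism from $[0,1]$ to $[0,1/2]$. Choose $G_0,G_1$ so that both equal $x/2$.

Let a treatment's outcome be $c$ when $X=1$ and $1-c$ when $X=0$. For either input, $Y$ is a fair bit and $V$ is an independent uniform variable. Fixed-pair replays return $V$, and end-to-end replays return independent uniforms. The observed law therefore does not depend on $\eta$.

The event $Z=1$ requires a class-one winner and a class-zero loser. It has the same positive probability for both inputs, since both $G_c$ have full support. Thus $\tau=2\eta-1$. □

**Derivation of Equation (2).** Let $J$ be an independent uniform slot. By exchangeability, the conditional law of the algorithm's run given $A(J)=a$ is that of a rematch of $a$. Hence

$$\mathbb E\psi(A)=\sum_j\mathbb E[\mathbf 1(W=j)\psi(A(j))]=K\,\mathbb E[\mathbf 1(W=J)\psi(A(J))]=K\int s\psi\,dg.$$

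Each losing slot is chosen as $W^N$ with probability $1/(K-1)$. Replacing $\mathbf 1(W=j)$ by $\mathbf 1(W\ne j)/(K-1)$ gives the second identity. Replacing it by $\mathbf 1\{V>f(A(j))\}/(K-1)$ gives the third. □

**Proof of Theorem 2.** (a) Rematch frequencies identify $s(A)$, $\ell(A)$ and $s(A^N)$. If $B=0$, the non-realized treatment eventually wins, which reveals $V^N$ and $Z$. Also $s(A)>0$ almost surely by (2). Thus $F_\pm$ are identified.

Assumption 1 and Equation (2) give

$$\frac1{K-1}\mathbb E\Big\{Y\frac{\ell(A)}{s(A)}\Big\}=\frac K{K-1}\int_{s>0}\ell\mu\,dg=\mathbb E\{(1-B)ZY^N\}.$$

Therefore $\nu-td=\mathbb E\{(1-B)Z(Y-Y^N-t)\}$. The inequalities at $\tau$ follow from $\mathbb E\{Z(Y-Y^N-\tau)\}=0$ and

$$\min\{0,Y-1-t\}\le Z(Y-Y^N-t)\le\max\{0,Y-t\}.$$

Equation (3) shows that $S_0=\{s=0\}$ is avoidable. By (2), $\mathbb EB=Kg(S_0)/(K-1)\le K\iota(0)/(K-1)$.

(b) If $\iota(0)=0$, then $B=0$ almost surely, $d=p$ and $\tau=\nu/d$.

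Conversely, let $S$ be avoidable with $g(S)>0$. Take $f=-\mathbf 1_S$ and select a candidate outside $S$, which is possible almost surely. Use binary outcomes with mean $1/2+\theta\mathbf 1_S$, where $|\theta|\le1/2$. Then $Z=\mathbf 1(A^N\in S)$, $p>0$ and $\tau=-\theta$. The observed law does not depend on $\theta$.

(c) Jensen's inequality gives
$$\mathbb P(A(1),\dots,A(K)\in S)=\mathbb E\{\mathbb P(A(1)\in S\mid X)^K\}\ge g(S)^K.\qquad\square$$

**Identification without the stored loser.** Consider independent pairs, so that $s>0$ almost everywhere. Let $Q(a)$ be the probability that a fresh rival has feature below $f(a)$. Let $\ell^-(a)$ be the probability that a rematch returns such a feature. Then $Q-\ell^-$ is the probability of meeting and beating a lower-feature rival. Summing over slots as above gives

$$\tau=\frac{\mathbb E[Y\{Q(A)-\ell^-(A)-\ell(A)\}/s(A)]}{\mathbb E\{\ell(A)/s(A)\}}.$$

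Let $A'$ be the winner of an end-to-end replay. Given $X$, its density with respect to the law of one candidate is $2s$. Hence
$$Q(A)=\mathbb E\Big[\frac{\mathbf 1\{f(A')<V\}}{2s(A')}\,\Big|\,A,Y\Big].$$
Substituting this expression leaves only quantities identified by rematching $A$ and $A'$.

## C Rematch Identities and Upper Bounds

**Proof of Proposition 3.** Put $w_m=\sum_{0\le k<m}(1-s)^k$, so that $sw_m=r_m$ wherever $s>0$. Let $\mathcal G$ contain the unit's candidates, the slots $W,W^N$ and the potential outcomes.

In Stage 1, call $k+1\le m$ is made with probability $\{1-s(A)\}^k$. Stage 2 continues with probability $Zs(A^N)$, and its continuation has mean length $w_m(A^N)$. Hence

$$\mathbb E(H\mid\mathcal G)=\frac{\ell(A)w_m(A)}{K-1},\qquad \mathbb E(D\mid\mathcal G)=Zr_m(A^N).$$

For bounded $\psi$, Equation (2) now gives

$$\mathbb E\{H\psi(A)\}=\frac K{K-1}\int\ell r_m\psi\,dg=\mathbb E\{Zr_m(A^N)\psi(A^N)\}.$$

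Taking $\psi=1$ and $\psi=\mu-1/2$, and using Assumption 1, proves (5). Stage 1 has mean cost $K\int r_m\,dg\le K$. Stage 2 has mean cost $1+\mathbb ED\le2$. □

**Moment bounds.** Fix $m<\infty$ and put $v_m=\int w_m\,dg\ge1$. Since $\ell\le1-s$, Equation (2) implies

$$u_m\le2\int(1-s)^{m+1}dg. \tag{9}$$

A waiting time with success probability $s>0$, capped at $m$, has second moment

$$\sum_{k<m}(2k+1)(1-s)^k\le2\sum_{k<m}(1-s)^k\sum_{j\ge0}(1-s)^j=\frac{2w_m}s.$$

Use (2), $sw_m\le1$, and the fact that $K/(K-1)$ and $K/(K-1)^2$ are at most two. This gives

$$\mathbb EH^2\le4v_m,\qquad \mathbb ED^2\le4v_m,\qquad \mathbb E\{\mathbb E(H\mid\mathcal G)^2\}\le2v_m,\qquad \mathbb E(D\mid\mathcal G)\le1.$$

The runs are independent given $\mathcal G$, so

$$\mathbb E\bar H^2\le2v_m+4v_m/R,\qquad \mathbb E\bar D^2\le1+4v_m/R. \tag{10}$$

**From scores to error.** Let $M_i=T_i-\tau\bar D_i$. Then

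$$|M_i|\le\tfrac12\bar H_i+\tfrac32\bar D_i,\qquad |\mathbb EM_i|=\big|\mathbb E[Z\{1-r_m(A^N)\}(Y-Y^N-\tau)]\big|\le2u_m. \tag{11}$$

Write $\hat p=n^{-1}\sum_i\bar D_i$. Clipping cannot increase the distance to $\tau$, and $|\hat\tau-\tau|\le2$. Therefore

$$p|\hat\tau-\tau|\le\Big|\frac1n\sum_iM_i\Big|+2|\hat p-p|. \tag{12}$$

This also holds when $\hat p=0$. Since $\mathbb E\hat p=p-u_m$, the $L^2$ norm of the right side is at most

$$4u_m+\frac1{\sqrt n}\Big\{\frac12\sqrt{2v_m+4v_m/R}+\frac72\sqrt{1+4v_m/R}\Big\}. \tag{13}$$

**Proof of the upper bounds in Theorem 4.** Let $m=\lceil Kn\omega\rceil$. Put $\varphi=\min\{1,1/(ms)\}$, with value one at $s=0$, and $\beta=\int\varphi\,dg$. Equation (3) gives

$$\mathbb E\min_j\varphi(A(j))^2\le K\int s\varphi^2dg\le\frac{K\beta}m\le\frac\beta{n\omega}.$$

If $\beta>\omega$, then $\sqrt{\omega/\beta}\,\varphi$ is feasible in (6) and has integral $\sqrt{\omega\beta}>\omega_n$. This is impossible, so $\beta\le\omega$.

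Now $(1-s)^m\le\varphi$ and $w_m\le m\varphi$. The constant $n^{-1/2}$ is feasible in (6), so $n\omega\ge1$ and $m\le(K+1)n\omega$. Thus

$$u_m\le2\omega,\qquad 1\le v_m\le(K+1)n\omega^2.$$

For $R=1$, expression (13) is at most $8\omega+9.06\sqrt{K+1}\,\omega\le17\sqrt K\,\omega$. This proves (a).

For (b), take $\omega=\omega_n$ and run the capped and uncapped procedures on the same rematch sequences. Removing the cap can only increase $D$ and $H$. By (5), each increase has mean at most $u_m$. The mean of the right side of (12) therefore increases by at most $4u_m\le8\omega_n\le6\sqrt K\,\omega_n$. □

## D Lower Bounds

For measurable $\varphi:\mathcal A\to[0,1]$, define

$$\Delta(\varphi)=\mathbb E\{\varphi(A(1))-\min_j\varphi(A(j))\},\qquad I(\varphi)=\mathbb E\min_j\varphi(A(j))^2.$$

**Lemma 8.** *For every such $\varphi$ and every $0<b<1/2$,*

$$\frac K{K-1}\Delta(\varphi)\le\mathcal R_n(\Gamma)\Big\{\frac{nI(\varphi)}{1/4-b^2}+\frac{\pi^2}{b^2}\Big\}^{1/2}. \tag{14}$$

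*This holds even when the analyst knows the algorithm and observes all candidates.*

*Proof.* Assume $\Delta(\varphi)>0$. Take $f=-\varphi$ and select uniformly among candidates with the largest feature. Let
$$Y(a)=\mathbf 1\{U\le1/2+\theta\varphi(a)\},\qquad |\theta|\le b,$$
where $U$ is an independent uniform variable. Then $\varphi(A^N)\ge\varphi(A)$, with strict inequality exactly when $Z=1$. Hence $p>0$ does not depend on $\theta$, and

$$p\tau=\theta\,\mathbb E\{\varphi(A)-\varphi(A^N)\}=-\theta\,\frac K{K-1}\Delta(\varphi).$$

Give the analyst all candidates, assignments and potential replay replies. Their law does not depend on $\theta$. Conditionally on them, the outcomes are independent Bernoulli variables. The Fisher information is therefore at most $\mathcal I=nI(\varphi)/(1/4-b^2)$.

The prior density $b^{-1}\cos^2\{\pi\theta/(2b)\}$ on $[-b,b]$ vanishes at the endpoints and has Fisher information $\pi^2/b^2$. By the van Trees inequality (Gill & Levit, 1995), every estimator of $\theta$ has Bayes mean squared error at least $(\mathcal I+\pi^2/b^2)^{-1}$. Rescaling proves (14). □

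The next lemma transfers lower bounds from independent candidates to every generator of distinct candidates.

**Lemma 9.** *Suppose the candidates are distinct. Let $\varphi_0:[0,1]\to[0,1]$ be measurable, and let $U_1,\dots,U_K$ be independent uniforms. Then (14) also holds with $\Delta(\varphi)$ and $I(\varphi)$ replaced by*

$$\Delta_0=\mathbb E\{\varphi_0(U_1)-\min_j\varphi_0(U_j)\},\qquad I_0=\mathbb E\min_j\varphi_0(U_j)^2.$$

*Proof.* Choose refining finite partitions of $\mathcal A$ that separate points. The probability $\epsilon_k$ that two candidates share a cell of the $k$th partition tends to zero.

Give each cell an independent uniform label, and let $\varphi$ equal $\varphi_0$ of that label on the cell. Candidates in different cells receive independent labels. Averaging over the labels therefore gives

$$\mathbb E\Delta(\varphi)\ge\Delta_0-\epsilon_k,\qquad \mathbb EI(\varphi)\le I_0+\epsilon_k.$$

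Apply (14) to each labeling and average, using concavity of the square root. Then let $k\to\infty$. □

**Proof of the lower bound in Theorem 4.** Take $b=1/4$. When $nI(\varphi)\le1$, the square root in (14) is at most $(16/3+16\pi^2)^{1/2}<13$.

Every $\varphi$ feasible in (6) has $\Delta(\varphi)\ge\int\varphi\,dg-n^{-1/2}$ by Cauchy–Schwarz. Thus $\omega_n\le13\mathcal R_n+n^{-1/2}$.

In Lemma 9, take $\varphi_0(u)=n^{-1/2}\mathbf 1(u\le1/2)$. Then $nI_0\le1$ and $\Delta_0\ge n^{-1/2}/4$, so $n^{-1/2}\le52\mathcal R_n$. Together these give $\omega_n\le65\mathcal R_n$. □

## E Derivation of the Efficiency Results

**Derivation of Equation (7).** Indicator functions in (6) give the first inequality. For feasible $\varphi$, Markov's inequality gives $\mathbb P\{\min_j\varphi(A(j))>t\}\le1/(nt^2)$. Hence $g(\varphi>t)\le\iota(1/(nt^2))$. Integrating over $t$ proves the second. □

**Derivation of Equation (8).** Fix $t\in[0,1]$ and put $S=\{s<t\}$. Equation (3) and the proof of Theorem 2(c) give $\int_Ss\,dg\ge g(S)^2/2$. Therefore

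$$\int(t-s)_+\,dg\le t\,g(S)-g(S)^2/2\le t^2/2.$$

Taking $t=1$ proves (8) for $k=1$, and $k=0$ is immediate. For $k\ge2$, Taylor's formula gives
$$(1-s)^k=\int_0^1k(k-1)(1-t)^{k-2}(t-s)_+\,dt.$$
Integrating over $g$ bounds the left side of (8) by $\int_0^1k(k-1)(1-t)^{k-2}t^2/2\,dt=1/(k+1)$. □

In particular, independent pairs satisfy

$$u_m\le\frac2{m+2},\qquad v_m\le\sum_{k=1}^m\frac1k\le1+\log m. \tag{15}$$

**Proof of Theorem 5.** (a) With $m=\lceil\sqrt n\rceil$, Equation (15) gives $u_m\le2n^{-1/2}$ and $v_m\le\frac12\log n+2$. Substitution in (13) proves both upper bounds.

For the lower bound, use Lemma 9 with $h=n^{-1/2}$ and $\varphi_0(u)=\min(1,h/u)$. This function is nonincreasing, and the larger of two uniforms has density $2u$. Thus

$$\int_0^1\varphi_0\,du=h\Big(1+\frac{\log n}2\Big),\qquad \int_0^12u\varphi_0\,du\le2h,\qquad I_0=\int_0^12u\varphi_0^2\,du=\frac{1+\log n}n.$$

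It follows that $2\Delta_0\ge(\log n-2)/\sqrt n$, and

$$\mathcal R_n(\Gamma)\ge\frac{\log n-2}{\sqrt n}\Big\{\frac{1+\log n}{1/4-b^2}+\frac{\pi^2}{b^2}\Big\}^{-1/2}.$$

Multiply by $\sqrt{n/\log n}$, let $n\to\infty$, and then let $b\downarrow0$.

(b) Use Lemma 9 with $b=1/4$ and $\varphi_0(u)=\mathbf 1(u\le n^{-1/K})$. Then $I_0=1/n$ and $\Delta_0=n^{-1/K}-n^{-1}$, which gives the lower bound.

Under independent generation, Theorem 2(c) and (7) give
$$\omega_n\le n^{-1/K}\int_0^1t^{-2/K}dt\le3n^{-1/K}.$$
Theorem 4(a) completes the proof. □

**Proof of Corollary 6.** By (10), (11) and (15), the iid variables $M_i$ satisfy

$$|\mathbb EM_i|\le\frac4{m+2},\qquad \operatorname{Var}M_i\le\sigma^2,\qquad |M_i-\mathbb EM_i|\le4m.$$

By Bernstein's inequality, their average is within $\sigma\sqrt{2\lambda/n}+8m\lambda/(3n)$ of its mean with probability at least $1-2e^{-\lambda}=1-\alpha$. On that event $\tau\in C_n$. The width bound holds because the average defining $C_n$ is affine in $t$ with slope $-\hat p$. □

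**Proof of Proposition 7.** Let $\Phi$ be the standard normal distribution function. We use the following theorem of Borell (1985). If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $E,E'$ have Gaussian measures $\Phi(z),\Phi(z')$, then

$$\mathbb P(\xi\in E,\ \xi'\in E')\le\mathbb P(\xi_1\le z,\ \xi_1'\le z').$$

Apply it with $\xi=\xi(1)$, $\xi'=-\xi(2)$ and $E'=(-E)^c$. For a set $E$ of measure $x=\Phi(z)$, subtracting both sides from $x$ gives

$$\mathbb P\{\xi(1),\xi(2)\in E\}\ge\Psi(x):=\mathbb P\{\xi_1(1)\le z,\ \xi_1(2)\le z\}.$$

Differentiation gives $\Psi'(x)=2\Phi\{c\,\Phi^{-1}(x)\}$, where $c=\sqrt{(1+\rho)/(1-\rho)}$. Hence $\Psi$ is increasing and convex. Conditioning on $X$ and applying Jensen's inequality yields
$$\mathbb P\{A(1),A(2)\in S\}\ge\Psi(g(S))$$
for every $S$. Half-spaces attain equality, so $\iota=\Psi^{-1}$ on $[0,1]$.

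Mills' ratio gives $\Psi'(x)\asymp x^{c^2}\{\log(e/x)\}^{(c^2-1)/2}$. Integrating and inverting,

$$\iota(y)\asymp y^{(1-\rho)/2}\{\log(e/y)\}^{-\rho/2},\qquad 0<y\le1.$$

For $n^{-1/2}\le t\le1$, we have $\log(en)\le\log(ent^2)\{1+2\log(1/t)\}$. Consequently,

$$\iota\Big(\frac1{nt^2}\Big)\le C_\rho\,t^{-(1-\rho)}\{1+2\log(1/t)\}^{\rho/2}\,\iota(1/n).$$

The factor depending on $t$ is integrable on $(0,1)$. The range $t<n^{-1/2}$ contributes at most $n^{-1/2}=O(\iota(1/n))$ to the integral in (7). Thus $\omega_n\asymp\iota(1/n)$. The candidates are distinct, so Theorem 4 gives the stated rate. □
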